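# Safe Iterative Learning Attains the Worst-Case Clairvoyant Cost of Convex Tasks in a Dimension-Free Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon iterative tasks with convex cost and constraints, for systems whose dynamics are unknown, nonlinear and possibly time-varying. The controller is given one strictly feasible trajectory and convex bounds on the increments of the dynamics, such as Lipschitz or Jacobian bounds. In the absence of noise, we determine the best cost that safe learning can guarantee. It equals the largest optimal cost over the admissible systems, which is all that a controller knowing the true system could guarantee.

A scheme that solves one convex program per iteration reaches this value to accuracy $\varepsilon$ and satisfies the constraints in every iteration. Its iteration count does not depend on the state or input dimension, once the Lipschitz bound and the ratio of the constraint radius to the initial margin are fixed. For difference flat systems under a small-gain condition, $O(\varepsilon^{-2}\log T)$ iterations suffice for horizon $T$, also with sufficiently small noise. For general noise-free systems our bound grows faster than exponentially in $T$, and we show that no deterministic scheme has a dimension-free bound that is subexponential in $T$.

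## I. Introduction

Worst-case control under hard constraints goes back to the minimax formulations of [2] and [3]. The controller commits to a policy, and the uncertainty then acts against it. If the order is reversed, so that the system is revealed before the inputs are chosen, one obtains a smaller value, which we call the worst-case *clairvoyant* cost. The gap between the two values is the price of not knowing the system.

Robust Model Predictive Control (MPC) makes the first problem tractable by confining the state to a tube around a nominal plan [4]. When a task is repeated, Iterative Learning Control (ILC) [5] and Learning MPC (LMPC) [6] use earlier runs to improve later ones. For known linear systems, the fixed points of LMPC are optimal under a constraint qualification [7]. For known difference flat systems, convex combinations of stored output sequences, called *lifted outputs*, provide terminal sets and costs [8].

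Nair and Borrelli [1] extended the last construction to unmodelled dynamics that satisfy incremental quadratic constraints. Starting from one feasible trajectory, their scheme is safe and its nominal cost does not increase. However, its tube always accounts for the range of the disturbance over the whole constraint set, and its limiting cost is not identified. Other methods learn the unknown map itself [9], [10], but a uniformly accurate model of a Lipschitz map needs exponentially many samples in the dimension. Optimization-based ILC and feedback optimization converge to approximate solutions under contraction or monotonicity conditions [11], [12]. The limits of feedback established in [13], [14] concern stabilization within a single run.

This leaves open how much of the price of ignorance can be recovered by safe repetition without exploring the state space. For convex tasks, we show that all of it can. Our contributions are the following.

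1. For noise-free time-varying systems with convex incremental bounds and a strictly feasible initial trajectory, the best cost guaranteed by safe learning equals the worst-case clairvoyant cost. Linear systems are the worst case, and the value is approached at a dimension-free rate (Theorems 2 and 3).
2. For difference flat systems with an uncertain flat map and a small-gain condition, the iteration count is logarithmic in the horizon, and small noise is allowed (Theorem 1). The box constraints and quasiconvex bounding functions of [1] are not needed.
3. We give examples showing that one run cannot attain this value and that the small-gain condition cannot be dropped. Reaching the optimum of the individual system can take exponentially many iterations in the dimension (Section V).

The steering mechanism is Blackwell's approachability [15], in the potential form of [16], and is related to extremal aiming [17]. For a known linear model, our planning step is essentially the constraint aggregation method of [18]. Approachability has also been used in reinforcement learning, where it produces a mixture of policies that meets constraints in expectation [19]. Here we apply it to the *increments* between iterations. These telescope, so the mixture is realized, up to a small error, by one trajectory of the true system.

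That linear systems are the worst case can also be derived from the classical secant linearization and fixed-point argument, as in [20]. It is akin to the mean value inequalities of [21]. To our knowledge, attaining this value safely, without knowing the system, and at a dimension-free rate is new.

Section II states the problem and Section III constructs the scheme. Section IV proves its properties, and Section V contains the examples.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm. For a finite sequence of vectors, $\|\cdot\|$ is the largest Euclidean norm of its blocks. All signals are measured relative to the given trajectory of iteration $0$, which is therefore zero.

### A. System Model and Uncertainty Description

We consider two models on the horizon $t=0,\dots,T-1$. The *general system* is

$$x_{t+1}=F_t(x_t,u_t),\qquad x_0=0,\tag{1}$$

with measured state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$.

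The *lifted-output system* has a flat output $y_t\in\mathbb R^m$ with $y_0=\dots=y_{R-1}=0$, where $R\ge1$. Its lifted output is $Y_t=(y_t,\dots,y_{t+R})$, and

$$z_t=\mathcal F_t(Y_t)+w_t,\qquad |w_t|\le\gamma .\tag{2}$$

The first block of $z_t$ is the command $v_t\in\mathbb R^m$ sent to a nominal linearizing feedback. The other blocks are any signals that enter the task, such as the physical state and input. Both $y$ and $z$ are measured. The noise $w$ may change arbitrarily between iterations.

**Definition 1.** Let $\mathcal K$ be a set of matrices. A map $\phi$ is *$\mathcal K$-admissible* if $\phi(0)=0$ and, for all $s,s'$, there is $\Delta\in\mathcal K$ with $\phi(s)-\phi(s')=\Delta(s-s')$.

**Assumption 1.** The unknown maps $F_t$, respectively $\mathcal F_t$, are the same in every iteration. Each is $\mathcal K_t$-admissible for a known nonempty compact convex set $\mathcal K_t$.

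Every system with this property is called *admissible*. We put $\mathcal K=\prod_t\mathcal K_t$ and fix $L\ge1$ such that $|\Delta s|\le L\|s\|$ for all $t$, all $\Delta\in\mathcal K_t$ and all $s$. Assumption 1 describes exactly the following incremental quadratic constraints.

**Proposition 1.** Let $\mathcal Q$ be a finite set of symmetric matrices whose lower right blocks are negative semidefinite and have a negative definite sum. A map $\phi$ with $\phi(0)=0$ satisfies

$$\begin{bmatrix}s-s'\\ \phi(s)-\phi(s')\end{bmatrix}^{\!\top}Q\begin{bmatrix}s-s'\\ \phi(s)-\phi(s')\end{bmatrix}\ge0\qquad\forall s,s',\ \forall Q\in\mathcal Q$$

if and only if it is admissible for the compact convex set

$$\mathcal K_{\mathcal Q}=\Big\{\Delta:\begin{bmatrix}I\\ \Delta\end{bmatrix}^{\!\top}Q\begin{bmatrix}I\\ \Delta\end{bmatrix}\succeq0\ \ \forall Q\in\mathcal Q\Big\}.$$

*Proof.* See the appendix. ∎

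For (2), we require the linearizing feedback to be accurate in a small-gain sense. This takes the place of the error invariant assumed in [1].

**Assumption 2** (for (2) only). There are $a_0,\dots,a_R\ge0$ and $\rho\in[0,1)$ with $\sum_ka_k=\rho^2$ such that the first block row $\Delta^v$ of every $\Delta\in\mathcal K_t$ satisfies

$$|\Delta^vY-y_R|^2\le\sum_{k=0}^Ra_k|y_k|^2\qquad\forall Y=(y_0,\dots,y_R).$$

The first block of (2) then reads

$$y_{t+R}=v_t+d_t(Y_t)-w^v_t,\qquad |d_t(Y)-d_t(Y')|^2\le\sum_ka_k|y_k-y_k'|^2,\tag{3}$$

where $d_t(0)=0$. Since $a_R<1$, this determines $y_{t+R}$ uniquely.

**Remark 1.** Our guarantees also apply to time-invariant systems. They apply to a known nonlinear nominal model if its Jacobians are included in $\mathcal K_t$. Our statements of optimality refer to the full admissible class, in which maps at different times are unrelated. Noise in iteration $0$ of (2) can be absorbed by doubling $\gamma$.

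A trajectory is written $\xi=(u_t,x_{t+1})_{t<T}$ for (1) and $\xi=(z_t,y_{t+R})_{t<T}$ for (2). For any sequence $\xi$ of this shape, define its *defect* $E(\xi)$ by

$$E_t(\xi)=F_t(x_t,u_t)-x_{t+1},\qquad\text{respectively}\qquad E_t(\xi)=\mathcal F_t(Y_t)-z_t .$$

The noise-free trajectories are the zeros of $E$. Each $\Delta\in\mathcal K$ defines an admissible linear system. Its defect $E^\Delta\xi$ is linear in $\xi$ and affine in $\Delta$. By Assumption 1,

$$\forall\xi,\xi'\ \ \exists\Delta\in\mathcal K:\qquad E(\xi)-E(\xi')=E^\Delta(\xi-\xi').\tag{4}$$

### B. System Constraints and Cost

**Assumption 3.** The constraints are $\xi\in\mathcal C$, where $\mathcal C$ is compact and convex and, for some $\delta>0$,

$$\{\xi:\|\xi\|\le\delta\}\subseteq\mathcal C\subseteq\{\xi:\|\xi\|\le D\}.$$

The cost $J:\mathcal C\to[0,1]$ is continuous and convex.

Thus iteration $0$ is feasible with margin $\delta$. The set $\mathcal C$ may couple different times and may include a goal set. The range of $J$ is a normalization. We will use the bound

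$$\|E^\Delta\zeta\|\le G:=2LD\qquad\forall\zeta\in\mathcal C,\ \Delta\in\mathcal K.\tag{5}$$

A bound is called *dimension-free* if the dimensions enter it only through $L$ and $D/\delta$. For boxes with fixed side lengths and margins, $D/\delta$ grows like the square root of the dimension.

### C. Iterative Design and the Clairvoyant Cost

*Iterative Setup.* A learning scheme chooses each input from the task data and all earlier measurements. It is *safe* if its trajectory $\xi^j$ lies in $\mathcal C$ for every iteration $j$, every admissible system and every allowed noise.

For $\gamma=0$, let $J^\star(P)$ be the least cost of a trajectory of the system $P$ in $\mathcal C$. Define

$$V_N=\inf_{\text{safe schemes}}\ \sup_{P\text{ admissible}}J(\xi^N),\qquad J^\circ=\sup_{\Delta\in\mathcal K}\ \min\{J(\xi):\xi\in\mathcal C,\ E^\Delta\xi=0\},$$

where the infimum is over deterministic schemes. Then $V_1$ is the value of robust control, and $\sup_PJ^\star(P)$ is the worst-case clairvoyant cost. The number $J^\circ\le J(0)$ is the same supremum restricted to linear systems.

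*Approach Overview.* We maintain a *plan*, which is a convex combination of iteration $0$ and of elements of $\mathcal C$ that cost at most about $J^\circ$. These elements need not satisfy the dynamics. Each new one is chosen so that, to first order, it cannot increase the defect of the plan. The plan therefore remains close to a true trajectory, and the margin of iteration $0$ absorbs the difference.

## III. Learning by Convex Combination of Plans

Fix $\varepsilon\in(0,1)$ and a number of iterations $N$, and put $h=(1-\varepsilon)/N$. The plan of iteration $j$ is $\bar\xi^j$, with $\bar\xi^0=0$. Its defect $E^j=E(\bar\xi^j)$ is unknown. Iteration $j$ provides an estimate $\hat E^j$ of it, with $\hat E^0=0$.

### A. Planning Problem

Given a vector $g=(g_t)_{t<T}$, we replace the dynamics by a single convex inequality:

$$\min_{\zeta\in\mathcal C}\ J(\zeta)\qquad\text{s.t.}\qquad\max_{\Delta\in\mathcal K}\ \langle g,E^\Delta\zeta\rangle\le0 .\tag{6}$$

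**Proposition 2.** Under Assumptions 1 and 3, problem (6) has a minimizer for every $g$, and its value is at most $J^\circ$.

*Proof.* The set $S=\{\zeta\in\mathcal C:J(\zeta)\le J^\circ\}$ is compact and convex. For each $\Delta\in\mathcal K$ it contains a point with $E^\Delta\zeta=0$. The function $\langle g,E^\Delta\zeta\rangle$ is affine in each of $\zeta$ and $\Delta$. The minimax theorem for such functions on compact convex sets [22] gives

$$\min_{\zeta\in S}\max_{\Delta\in\mathcal K}\langle g,E^\Delta\zeta\rangle=\max_{\Delta\in\mathcal K}\min_{\zeta\in S}\langle g,E^\Delta\zeta\rangle\le0 .$$

So the feasible set of (6), which is compact, meets $S$. ∎

Solving (6) does not require knowing $J^\circ$.

**Example 1.** For (2) with $\mathcal K_t=\{A_t+P_t\Theta S_t:\|\Theta\|_2\le1\}$, the inequality in (6) is representable by second-order cones:

$$\sum_t\Big(\langle g_t,A_tY_t-z_t\rangle+|P_t^\top g_t|\,|S_tY_t|\Big)\le0 .$$

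### B. Policy for Lifted-Output Systems

Before iteration $j$, let $\zeta^j$ solve (6) for the vector $g$ below, and update the plan:

$$g_t=|\hat E^{j-1}_t|^{\ln T}\,\hat E^{j-1}_t,\qquad\bar\xi^j=\bar\xi^{j-1}+h\zeta^j .\tag{7}$$

Flatness lets us track the planned output even though the plan has a defect. Let $\alpha=(1-\rho)/2$ and $f^0=0$, and write $e^j_t=y^j_{t+R}-\bar y^j_{t+R}$ for the tracking error. We use the ILC law and defect estimate

$$f^j=f^{j-1}+\alpha e^{j-1},\qquad v^j_t=\bar y^j_{t+R}-f^j_t,\qquad\hat E^j_t=z^j_t-\bar z^j_t .\tag{8}$$

**Proposition 3.** Let Assumptions 1–3 hold and let $\bar\xi^j=\bar\xi^{j-1}+h\zeta^j$ with arbitrary $\zeta^j\in\mathcal C$. Then (8) gives, for all $j$,

$$\|e^j\|\le\kappa\,(hD+2\gamma),\qquad\kappa=128\sqrt R\,(1-\rho)^{-7/2}.$$

*Proof.* See the appendix. ∎

### C. Policy for General Systems

For (1), we apply the planned input and record the state mismatch:

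$$u^j_t=\bar u^j_t,\qquad\hat E^j_t=x^j_{t+1}-\bar x^j_{t+1}.\tag{9}$$

The planned states may be unreachable, so early defects corrupt the estimates of later ones. With $\hat E^j_{-1}=0$,

$$|\hat E^j_t-E^j_t|=|F_t(x^j_t,\bar u^j_t)-F_t(\bar x^j_t,\bar u^j_t)|\le L|\hat E^j_{t-1}|.\tag{10}$$

We compensate by giving earlier times more weight and by adding a small corrector. Put

$$\Lambda=\frac{(2L)^{T+1}D}{\varepsilon\delta},\qquad\eta_t=\delta\,(2L)^{t+1-T}.$$

The corrector $b^j$ has zero input blocks. Its state block at time $t+1$ is $\eta_t\hat E^{j-1}_t/|\hat E^{j-1}_t|$, or zero if $\hat E^{j-1}_t=0$. Since $\eta_t\le\delta$, we have $b^j\in\mathcal C$. Let $\zeta^j$ solve (6) for the vector $g$ below, and update the plan:

$$g_t=\Lambda^{-t}\hat E^{j-1}_t,\qquad\tilde\zeta^j=(1-\varepsilon)\zeta^j+\varepsilon b^j,\qquad\bar\xi^j=\bar\xi^{j-1}+h\tilde\zeta^j .\tag{11}$$

**Algorithm 1.** For $j=1,\dots,N$:

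1. *(Offline)* Form $g$ from $\hat E^{j-1}$, solve (6) and update the plan. Use (7) for system (2) and (11) for system (1).
2. *(Online)* Run the system with (8), respectively (9), and store $\hat E^j$.

No model is identified, and the amount of stored data does not grow with $j$.

## IV. Properties of the Proposed Scheme

We first reduce safety and performance to a bound on the distance between the plan and the executed trajectory.

**Lemma 1.** Let Assumption 3 hold and let $j\le N$. Suppose $\bar\xi=h\sum_{i=1}^j\zeta^i$, where $\zeta^i\in\mathcal C$ and $J(\zeta^i)\le c$. If $\|\xi-\bar\xi\|\le\varepsilon\delta$, then $\xi\in\mathcal C$ and

$$J(\xi)\le\tfrac jN\,c+\big(1-\tfrac jN\big)J(0)+\varepsilon .$$

*Proof.* The point $b=(\xi-\bar\xi)/\varepsilon$ lies in $\mathcal C$. Hence

$$\xi=\sum_{i\le j}h\zeta^i+(N-j)h\cdot0+\varepsilon b$$

is a convex combination of points of $\mathcal C$. The cost bound follows from convexity, $h\le1/N$ and $0\le J\le1$. ∎

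For lifted-output systems we measure the defect by

$$\Psi(E)=\tfrac12\Big(\sum_t|E_t|^p\Big)^{2/p},\qquad p=2+\ln T .$$

The following smoothness property is standard [23]. A proof is included in the appendix.

**Lemma 2.** Let $\beta=8(1+\ln T)$. Then $\|E\|^2\le2\Psi(E)$ and, for all $E,\hat E,H$,

$$\Psi(E+H)\le\Psi(E)+\langle\nabla\Psi(\hat E),H\rangle+\beta\|E-\hat E\|\,\|H\|+\tfrac\beta2\|H\|^2 .$$

**Theorem 1 [Lifted-Output Systems].** Consider (2) under Assumptions 1–3, and let

$$\Gamma=2^{17}\,\frac{L^2\sqrt R}{(1-\rho)^{7/2}}\Big(\frac D\delta\Big)^2(1+\ln T).$$

Suppose $N\ge2\Gamma/\varepsilon^2$ and $\gamma\le\varepsilon^2D/(6\Gamma)$. Then Algorithm 1 is safe, and its executed trajectories satisfy

$$J(\xi^j)\le\tfrac jN\,J^\circ+\big(1-\tfrac jN\big)J(0)+\varepsilon,\qquad j=1,\dots,N .$$

In particular, $J(\xi^N)\le J^\circ+\varepsilon$.

*Proof.* Note that $\Gamma=128\beta\kappa L^2(D/\delta)^2$. Put $\mu=hD+3\gamma$ and $\sigma=L\kappa\mu$. The hypotheses give $\mu\le\varepsilon^2D/\Gamma$. Since $\delta\le D$, it follows that $\sigma\le\varepsilon\delta/128$.

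We have $\hat E^j_t-E^j_t=\mathcal F_t(Y^j_t)-\mathcal F_t(\bar Y^j_t)+w^j_t$. Proposition 3 therefore gives

$$\|e^j\|\le\sigma,\qquad\|\hat E^j-E^j\|\le L\|e^j\|+\gamma\le\sigma .\tag{12}$$

By (4), $E^j=E^{j-1}+hE^\Delta\zeta^j$ for some $\Delta\in\mathcal K$. This matrix may depend on $\zeta^j$, but the inequality in (6) holds for all of $\mathcal K$. Moreover, $\nabla\Psi(\hat E^{j-1})$ is a nonnegative multiple of the vector $g$ in (7). Thus

$$\langle\nabla\Psi(\hat E^{j-1}),E^\Delta\zeta^j\rangle\le0 .$$

Lemma 2, (5) and (12) now yield

$$\Psi(E^j)\le\Psi(E^{j-1})+\beta h\sigma G+\tfrac12\beta h^2G^2 .$$

Summing from $E^0=0$ and using $jh\le1$, we obtain

$$\|E^j\|^2\le\beta(2\sigma G+hG^2)\le8\beta\kappa L^2D\mu\le\varepsilon^2\delta^2/16 .$$

Together with (12), this gives

$$\|\hat E^j\|\le\varepsilon\delta/4+\sigma\le\varepsilon\delta/2 .\tag{13}$$

The blocks of $\xi^j-\bar\xi^j$ are those of $e^j$ and $\hat E^j$, so $\|\xi^j-\bar\xi^j\|\le\varepsilon\delta$. By Proposition 2, Lemma 1 applies with $c=J^\circ$. ∎

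In practice the incremental bounds are estimated or tuned [1, Remark 1]. The next result shows that a sharper guess can be tried without risk.

**Corollary 1.** Under the hypotheses of Theorem 1, let $\mathcal K'_t\subseteq\mathcal K_t$ be nonempty compact convex sets, for which the true system need not be admissible. Run Algorithm 1 with $\mathcal K'$ in (6), and stop as soon as $\|\hat E^j\|>\varepsilon\delta/2$. Then:

1. Every executed iteration is safe.
2. If iteration $N$ is reached, its cost is at most $J^\circ(\mathcal K')+\varepsilon$.
3. Iteration $N$ is reached whenever the true system is admissible for $\mathcal K'$.

*Proof.* The bounds (5) and (12) use only $\zeta^j\in\mathcal C$, so they remain valid. Since $hG\le2\sigma$, every executed iteration has

$$\|\hat E^j\|\le\|\hat E^{j-1}\|+hG+2\sigma\le\varepsilon\delta/2+4\sigma\le\varepsilon\delta .$$

Lemma 1 and Proposition 2, applied with $\mathcal K'$, give the first two claims. The third follows from (13). ∎

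We now drop both flatness and the small-gain condition.

**Theorem 2 [General Systems].** Consider the noise-free system (1) under Assumptions 1 and 3. If $N\ge2\Lambda^{T+1}$, then Algorithm 1 is safe and

$$J(\xi^j)\le\tfrac jN\,J^\circ+\big(1-\tfrac jN\big)J(0)+2\varepsilon,\qquad j=1,\dots,N .$$

*Proof.* Let $\Phi(E)=\frac12\sum_t\Lambda^{-t}|E_t|^2$. Fix $j$ and take $g$ from (11). By (4) and (5), there is $\Delta\in\mathcal K$ with

$$E^j=E^{j-1}+hH,\qquad H=E^\Delta\tilde\zeta^j,\qquad\|H\|\le G .$$

The state block of $b^j$ at time $t$ has norm at most $\eta_t/(2L)$. If $g_t\ne0$, its block at time $t+1$ has norm $\eta_t$ and points along $g_t$. Hence

$$\langle g_t,(E^\Delta b^j)_t\rangle\le\tfrac12\eta_t|g_t|-\eta_t|g_t|\le-\tfrac12\eta_0|g_t| .$$

Since $\zeta^j$ is feasible for (6), it follows that

$$\langle g,H\rangle\le-\tfrac12\varepsilon\eta_0\sum_t|g_t| .$$

On the other hand, (10) and the identity $GL/\Lambda=\varepsilon\eta_0/2$ give

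$$\langle\nabla\Phi(E^{j-1})-g,H\rangle\le GL\sum_t\Lambda^{-t}|\hat E^{j-1}_{t-1}|\le\tfrac12\varepsilon\eta_0\sum_t|g_t| .$$

Adding the two inequalities shows that $\langle\nabla\Phi(E^{j-1}),H\rangle\le0$. Because $\sum_t\Lambda^{-t}\le2$, we get $\Phi(E^j)\le\Phi(E^{j-1})+h^2G^2$. Therefore $\Phi(E^j)\le hG^2$ and

$$\|E^j\|^2\le2hG^2\Lambda^{T-1}.$$

By (10), $|\hat E^j_t|\le\|E^j\|+L|\hat E^j_{t-1}|$, which implies $\|\hat E^j\|\le(2L)^T\|E^j\|$. Consequently

$$\|\xi^j-\bar\xi^j\|^2=\|\hat E^j\|^2\le2h\big((2L)^{T+1}D\big)^2\Lambda^{T-1}=2h\Lambda^{T+1}\varepsilon^2\delta^2\le\varepsilon^2\delta^2 .$$

Finally, each $\tilde\zeta^i$ lies in $\mathcal C$, and $J(\tilde\zeta^i)\le J^\circ+\varepsilon$ by convexity and Proposition 2. Lemma 1 completes the proof. ∎

The last theorem states that no scheme can improve on the limiting guarantee, even one that is told the true system.

**Theorem 3 [Exact Value of Safe Learning].** Let Assumptions 1 and 3 hold. Consider either (1), or (2) with Assumption 2 and $\gamma=0$. Then

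$$\lim_{N\to\infty}V_N=\sup_{P\text{ admissible}}J^\star(P)=J^\circ .$$

For (1), $V_N\le J^\circ+2\varepsilon$ whenever $N\ge2\Lambda^{T+1}$. For (2), $V_N\le J^\circ+\sqrt{2\Gamma/N}$ for all $N\ge1$.

*Proof.* Linear systems are admissible, and iteration $N$ of a safe scheme is a trajectory of the true system in $\mathcal C$. Hence

$$J^\circ\le\sup_PJ^\star(P)\le V_N .$$

The upper bound for (1) is Theorem 2. For (2) and $N>2\Gamma$, apply Theorem 1 with $\varepsilon=\sqrt{2\Gamma/N}$. For $N\le2\Gamma$, repeating iteration $0$ gives $V_N\le1$. Letting $N\to\infty$ proves the equalities. ∎

## V. Examples: Limits of the Guarantee

All examples use the system

$$x_{t+1}=u_t+d_t(x_t),\qquad x_t,u_t\in\mathbb R^m,\qquad x_0=0,\tag{14}$$

where each $d_t$ is an arbitrary $\rho$-Lipschitz map with $d_t(0)=0$. This is of the form (1). For $\rho<1$ it is also of the form (2), with $R=1$, $y=x$ and $z=v=u$, and Assumption 2 holds. We fix a unit vector $c$.

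### A. One Run Is Not Enough

Take $T=2$, $\rho=1/2$ and $\delta<1/2$. Impose $|u_1|\le\delta$, bound all other blocks by $2$, and let $J=|x_1-x_2-c|/5$.

If $d_1(x)=\Theta x$, the inputs $u_0=(I-\Theta)^{-1}c$ and $u_1=0$ are feasible and have zero cost. Thus $J^\circ=0$.

In a single run, $x_1$ is fixed before anything is learned. Choose a linear $d_1$ for which $d_1(x_1)$ has length $|x_1|/2$ and points against $x_1-c$. Then

$$5J\ge|x_1-c|+\tfrac12|x_1|-\delta\ge\tfrac12-\delta .$$

So $V_1\ge(1-2\delta)/10$, whereas $V_N\to0$ uniformly in $m$.

### B. The Small-Gain Condition Cannot Be Dropped

Take $T\ge2$ and $0<\delta\le1$. Impose $|x_t|\le1$, $|x_T|\le\delta$ and $|u_t|\le1+\rho$, and let $J=(1-\langle c,x_1\rangle)/2$. The inputs $u_0=c$, $u_1=-d_1(c)$ and $u_t=0$ for $t\ge2$ show that $J^\circ=0$.

**Proposition 4.** Let $\rho>0$ and $m>2N$. If a safe deterministic scheme guarantees $J(\xi^N)\le1/4$ for this task, then $N\ge\rho^{T-1}/(2\delta)$.

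*Proof.* We use a resisting oracle in the manner of [24]. We also use Kirszbraun's theorem [25]: a $\rho$-Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ extends to all of $\mathbb R^m$ with the same constant.

The values $d^j_t=d_t(x^j_t)$ are assigned as the scheme runs, starting from $x^0_t=d^0_t=0$. In iteration $j$, let $\pi_t$ be the projection of $x^j_t$ onto $\operatorname{conv}\{x^i_t:i<j\}$, and put $r_t=|x^j_t-\pi_t|$.

For $1\le t<T$, Kirszbraun's theorem provides $d'$ with $|d'-d^i_t|\le\rho|\pi_t-x^i_t|$ for all $i<j$. Since $m>2N$, there is a unit vector $q$ orthogonal to $d'$, to $u^j_t$, and to all $d^i_t$ and $x^i_{t+1}$ with $i<j$. Set $d^j_t=d'+\rho r_tq$. By the projection inequality,

$$|d^j_t-d^i_t|^2\le\rho^2\big(|\pi_t-x^i_t|^2+r_t^2\big)\le\rho^2|x^j_t-x^i_t|^2 ,$$

so the data remain $\rho$-Lipschitz. Moreover, $r_{t+1}\ge\langle q,x^j_{t+1}\rangle=\rho r_t$.

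After $N$ iterations, extend the data to an admissible system, which reproduces all of these iterations. Each convex hull contains $0$, so safety gives

$$\rho^{T-1}r_1\le r_T\le|x^j_T|\le\delta .$$

Hence $\max_{i\le j}|x^i_1|$ grows by at most $\delta\rho^{1-T}$ per iteration. A cost of at most $1/4$ requires $|x^N_1|\ge1/2$, which proves the claim. ∎

For this task with $\delta=1$, the number of iterations that a deterministic scheme needs uniformly in $m$ is therefore $O(\log T)$ when $\rho<1$. It is at least $\rho^{T-1}/2$ when $\rho>1$. Taking $T=2$ also shows that the dependence on $D/\delta$ must be at least linear.

### C. The Individual Optimum Is Exponentially Harder

Take $T=2$ and $\rho=1/2$, bound all blocks by $1$, and let $J=(2-\langle c,x_2-u_1\rangle)/4$. For a unit vector $s$, consider

$$d_1(x)=\tfrac12\max\{\langle s,x\rangle-\tfrac12,\,0\}\,c .$$

The optimal cost of this system is $7/16$. Until some iteration has $\langle s,x_1\rangle>1/2$, the measurements agree with those for $d_1=0$, and the cost equals $J^\circ=1/2$.

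For fixed $|x_1|\le1$, the vectors $s$ with $\langle s,x_1\rangle>1/2$ form a fraction at most $\exp(-m/8)$ of the sphere [26, Lemma 2.2]. So if $N<\exp(m/8)$, every safe deterministic scheme has cost $1/2$ in all $N$ iterations for some $s$. The benchmark $J^\circ$ in Theorems 1 and 2 therefore cannot be replaced by $J^\star(P)$.

## VI. Conclusion

For finite-horizon convex tasks with convex incremental uncertainty and no noise, one strictly feasible trajectory is enough to recover the whole gap between robust and clairvoyant worst-case control. This can be done safely, with one convex program per iteration and at a dimension-free rate. Lifted outputs and a small-gain condition make the rate logarithmic in the horizon and allow small noise.

The constants are conservative, and it is the bound on the executed cost, rather than the cost itself, that is monotone. We do not know whether the dependence on $\varepsilon$ is optimal. We also do not know whether a robust tube alone, without flatness, gives a count that is polynomial in the horizon.

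## References

[1] S. H. Nair and F. Borrelli, "Robust output-lifted learning model predictive control," arXiv:2303.12127, 2023.

[2] H. S. Witsenhausen, "A minimax control problem for sampled linear systems," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[3] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, 1971.

[4] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

[5] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Syst. Mag.*, vol. 26, 2006.

[6] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153, 2020.

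[8] S. H. Nair, U. Rosolia, and F. Borrelli, "Output-lifted learning model predictive control," arXiv:2004.05173, 2020.

[9] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, "Learning-based model predictive control for safe exploration," *Proc. IEEE CDC*, 2018.

[10] J. M. Manzano, D. Limon, D. Muñoz de la Peña, and J.-P. Calliess, "Robust learning-based MPC for nonlinear constrained systems," *Automatica*, vol. 117, 2020.

[11] D. Liao-McPherson, E. C. Balta, A. Rupenyan, and J. Lygeros, "On robustness in optimization-based constrained iterative learning control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[12] M. Colombino, J. W. Simpson-Porco, and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," *Proc. IEEE CDC*, 2019.

[13] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[14] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

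[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[16] S. Hart and A. Mas-Colell, "A general class of adaptive strategies," *J. Econ. Theory*, vol. 98, 2001.

[17] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[18] Y. M. Ermoliev, A. V. Kryazhimskii, and A. Ruszczyński, "Constraint aggregation principle in convex optimization," *Math. Program.*, vol. 76, 1997.

[19] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire, "Reinforcement learning with convex constraints," *Proc. NeurIPS*, 2019.

[20] E. Zuazua, "Exact controllability for semilinear wave equations in one space dimension," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 10, 1993.

[21] F. H. Clarke and Y. S. Ledyaev, "Mean value inequalities," *Proc. Amer. Math. Soc.*, vol. 122, 1994.

[22] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

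[23] A. Juditsky and A. Nemirovski, "Large deviations of vector-valued martingales in 2-smooth normed spaces," arXiv:0809.0813, 2008.

[24] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[25] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[26] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

## VII. Appendix

### A. Proof of Proposition 1

For fixed $s$ and $Q$, the quadratic form evaluated at $(s,\Delta s)$ is concave in $\Delta$. Hence $\mathcal K_{\mathcal Q}$ is closed and convex.

If a pair $(s,d)$ makes all the forms nonnegative, summing them gives $|d|^2\le C(|s|^2+|s||d|)$ for a constant $C$. Thus $\mathcal K_{\mathcal Q}$ is bounded, and every map satisfying the constraints is Lipschitz.

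An admissible map satisfies the constraints by the definition of $\mathcal K_{\mathcal Q}$. Conversely, let $\phi$ satisfy them. By Rademacher's theorem it is differentiable almost everywhere, and taking limits of difference quotients shows that its Jacobians lie in $\mathcal K_{\mathcal Q}$.

Let $\phi_r$ be a mollification of $\phi$ at scale $r$. Its Jacobians are averages of those of $\phi$, so they also lie in $\mathcal K_{\mathcal Q}$. Integrating along the segment from $s'$ to $s$ gives $\phi_r(s)-\phi_r(s')=\Delta_r(s-s')$ with $\Delta_r\in\mathcal K_{\mathcal Q}$. Let $r\to0$ along a sequence on which $\Delta_r$ converges. ∎

### B. Proof of Proposition 3

Define

$$s^j_t=d_t(\bar Y^j_t)-f^j_t-w^{v,j}_t,\qquad q^j_t=d_t(Y^j_t)-d_t(\bar Y^j_t).$$

By (3) and (8), $e^j=s^j+q^j$, and all three vanish for $j=0$. With $e^j_t=0$ for $t<0$, we also have

$$|q^j_t|^2\le\sum_{k=0}^Ra_k|e^j_{t+k-R}|^2 .$$

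Fix a time $\tau$ and put $\lambda=(1-\alpha)^{2/R}$. We use the inner product $\langle a,b\rangle_\tau=\sum_t\lambda^{|t-\tau|}\langle a_t,b_t\rangle$ and its norm $|\cdot|_\tau$. Since $1-\lambda\ge\alpha/R$, the weights sum to at most $2R/\alpha$.

Weights at times at most $R$ apart differ by a factor of at most $\lambda^{-R}$. Because $\rho=1-2\alpha\le(1-\alpha)^2$, this gives

$$|q^j|_\tau\le\rho\lambda^{-R/2}|e^j|_\tau\le(1-\alpha)|e^j|_\tau .$$

It follows that $\langle s^j,e^j\rangle_\tau\ge\alpha|e^j|_\tau^2$ and $\alpha|e^j|_\tau\le|s^j|_\tau\le2|e^j|_\tau$. Therefore

$$|s^j-\alpha e^j|_\tau^2\le|s^j|_\tau^2-\alpha^2|e^j|_\tau^2\le\big(1-\tfrac{\alpha^2}4\big)|s^j|_\tau^2 .$$

By (8),

$$s^{j+1}_t=s^j_t-\alpha e^j_t+\big[d_t(\bar Y^{j+1}_t)-d_t(\bar Y^j_t)+w^{v,j}_t-w^{v,j+1}_t\big],$$

and the bracket has norm at most $hD+2\gamma$. Hence

$$|s^{j+1}|_\tau\le\big(1-\tfrac{\alpha^2}8\big)|s^j|_\tau+\sqrt{2R/\alpha}\,(hD+2\gamma).$$

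Summing the geometric series from $s^0=0$, we obtain

$$|e^j_\tau|\le|e^j|_\tau\le\alpha^{-1}|s^j|_\tau\le8\sqrt{2R}\,\alpha^{-7/2}(hD+2\gamma)=\kappa\,(hD+2\gamma).$$

Since $\tau$ was arbitrary, the claim follows. ∎

### C. Proof of Lemma 2

Write $\|E\|_p=(\sum_t|E_t|^p)^{1/p}$. Then $\|E\|^2\le\|E\|_p^2\le T^{2/p}\|E\|^2\le8\|E\|^2$, which gives the first claim.

The function $\Psi=\frac12\|\cdot\|_p^2$ is convex and continuously differentiable. It is twice continuously differentiable away from $0$. The outer function $r\mapsto r^{2/p}$ is concave, and the Hessian of $|E_t|^p$ is at most $p(p-1)|E_t|^{p-2}I$. Hölder's inequality therefore gives

$$\nabla^2\Psi(E)[H,H]\le(p-1)\|E\|_p^{2-p}\sum_t|E_t|^{p-2}|H_t|^2\le(p-1)\|H\|_p^2\le\beta\|H\|^2 .$$

The Hessian is positive semidefinite, so $|\nabla^2\Psi(E)[H,H']|\le\beta\|H\|\|H'\|$ by the Cauchy–Schwarz inequality. A nontrivial segment meets the origin at most once, so we may integrate along segments. This yields

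$$\Psi(E+H)\le\Psi(E)+\langle\nabla\Psi(E),H\rangle+\tfrac\beta2\|H\|^2,$$

$$\langle\nabla\Psi(E)-\nabla\Psi(\hat E),H\rangle\le\beta\|E-\hat E\|\,\|H\| .$$

Combining these two inequalities proves the second claim. ∎
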